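# PÓLYA'S INEQUALITY FOR THE EIGENVALUES OF THIN PLATE SMOOTHING SPLINES OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a thin plate smoothing spline of order $m$, fitted to $n$ noisy observations in $d$ dimensions, is governed by eigenvalues $b_{1n}\ge b_{2n}\ge\cdots$ that depend on the design. Wahba (1979) conjectured an asymptotic law $b_{\nu n}/n\approx k\nu^{-2m/d}$ for them. We prove that for high orders this law is an inequality, with its exact constant.

For every $d$ there are $m_0$ and $\gamma>0$ with the following property. Let $m\ge m_0$, and take any unisolvent set of $n$ points of a cubic lattice, whose cells have total volume $V$. Then

$$\frac{b_{\nu n}}n\ \ge\ k(V)\,(\nu+M-1)^{-2m/d},\qquad \nu+M\le\gamma n,$$

where $k(V)$ is the Weyl constant and $M=\binom{m+d-1}{d}$. For the same orders, a passage to the limit gives Pólya's inequality for every thin plate eigenvalue of every bounded measurable region of positive volume. It also gives Pólya's inequality for the Neumann polyharmonic operator on every bounded open set.

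Some restriction on $m$ is necessary. At the smallest admissible order, the thin plate inequality fails on the ball for $d=3$ and for all large $d$. The proof gives no useful numerical value of $m_0$, and it leaves the case $d=m=2$ open.

## 1. Introduction

Suppose that we observe

$$z_i=u(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

at distinct points of $\mathbb R^d$, with uncorrelated errors of mean zero and variance $\sigma^2$. Let $m>d/2$ be an integer. The thin plate smoothing spline minimizes

$$\frac1n\sum_i|u(t_i)-z_i|^2+\lambda J_m(u),\qquad J_m(u)=\int_{\mathbb R^d}|D^mu|^2,$$

over the Beppo Levi space $\mathcal X=\{u:J_m(u)<\infty\}$. Here $|D^mu|^2=\sum|\partial_{i_1}\cdots\partial_{i_m}u|^2$. The polynomials of degree less than $m$ form a space of dimension $M=\binom{m+d-1}{d}$. The design is unisolvent if no nonzero one vanishes on it.

Let $E_m$ be the fundamental solution of $(-\Delta)^m$. For a unisolvent design, let $B$ be the compression of the matrix $(E_m(t_i-t_j))$ to the vectors orthogonal to these polynomials. Denote its eigenvalues by $b_{1n}\ge\dots\ge b_{n-M,n}>0$. If $A(\lambda)$ maps the data to the fitted values, the average variance of the fit is $\sigma^2/n$ times

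$$\operatorname{Tr}A^2(\lambda)=M+\sum_\nu(1+n\lambda/b_{\nu n})^{-2}. \tag{1.2}$$

For a finite measure $\mu$ with bounded support, define

$$\rho_j(\mu)=\inf\Big\{\rho:\ J_m(u)<\rho\!\int|u|^2d\mu\ \text{ on some $j$-dimensional subspace of }\mathcal X\Big\}. \tag{1.3}$$

Strict inequalities on a subspace always refer to its nonzero elements. The least value of $J_m$ among interpolants of a data vector is the quadratic form of $B^{-1}\oplus0$. Thus, for the empirical measure $\mu_n$ of the design,

$$\rho_1=\dots=\rho_M=0,\qquad \rho_{M+\nu}(\mu_n)=n/b_{\nu n}. \tag{1.4}$$

Wahba (1979) conjectured that $b_{\nu n}/n$ behaves like $k\nu^{-2m/d}$ when the design fills a region uniformly, and she derived rates of convergence from this. Her evidence was Weyl's law for $\Delta^m$ and a computation on a $9\times9$ lattice. For a region of volume $V$, Weyl's constant is

$$k(V)=c_d^{\,2m/d}\,V^{2m/d-1},\qquad c_d=(2\pi)^{-d}\,|\{\xi:|\xi|<1\}|.$$

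Utreras (1988) established the order $\nu^{-2m/d}$ for quasi-uniform designs in Lipschitz regions. The asymptotic relation $\rho_j(\mu)\sim j^{2m/d}/k(V)$, for the uniform distribution $\mu$, follows by bracketing from Birman and Solomyak (1980).

These results leave open how accurate the formula is for a given design and index. We ask whether its error always has the same sign:

$$\rho_{j+1}(\mu)\ \le\ j^{2m/d}/k(V). \tag{1.5}$$

By the asymptotic relation, no better constant is possible.

For the Neumann Laplacian, the corresponding inequality is Pólya's conjecture. Pólya (1961) and Kellner (1966) proved it for regions that tile. Filonov, Levitin, Polterovich and Sher (2023) proved it for the disk, and Li (2026) for balls. Tang and Wang have recently treated simply connected plane Lipschitz regions; see the accounts in Baur (2026) and arXiv:2612.30032. For the Neumann problem of order $m$ on a general region, the bound of Kröger (1992) and Laptev (1997) loses a factor $(1+d/2m)^{2m/d}$.

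The thin plate inequality is stronger than the Neumann one, because $J_m$ also counts the energy outside the region. For the same reason, the tiling argument does not give it even for a cube.

We prove that there are $m_0(d)$ and $\gamma(d)>0$ such that

i) if $m\ge m_0$, then (1.5) holds for $1\le j<\gamma n$ for every $n$-point subset of a cubic lattice, where $V$ is the total volume of its cells;

ii) if $m\ge m_0$, then (1.5) holds for all $j\ge1$ for every probability density that has bounded support and is at most $1/V$.

We also prove that

iii) if $m=\lfloor d/2\rfloor+1$, then (1.5) fails on the ball for $d=3$ and for all large $d$.

For a fixed $j$, (1.5) is trivial once $M>j$. The content of i) and ii) is that one order works for all shapes and all the stated indices. Dependence on the order has a precedent in Kwaśnicki, Laugesen and Siudeja (2019), who disproved the analogue of Pólya's conjecture for the fractional Laplacian.

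The proof of i) has three steps. Lemmas 1–4 count eigenvalues with a loss proportional to a boundary area. Lemma 5 adds fictitious design points whose volume outweighs this loss. Lemmas 6 and 7 remove the fictitious points at the price of raising the order. The remainder estimates for rough regions in Netrusov and Safarov (2005), Frank and Larson (2024) and Jiang and Lin (2025) lose a logarithm in the counting function. That would defeat the second step, so we prove the required estimate directly.

## 2. Eigenvalue counts, proofs, counterexamples

Functions may be complex, which does not change (1.3). Let $0<h\le1/2$, $\Lambda=h\mathbb Z^d$ and $Z=[-\pi/h,\pi/h]^d$. In geometric statements, a set $S\subset\Lambda$ is identified with the union of its cells $x+[0,h)^d$, so that $|S|=h^d\#S$.

Inner products and convolutions on $\Lambda$ carry the weight $h^d$. We write $\|u\|_S^2=h^d\sum_S|u|^2$. The Fourier transform $u\mapsto\hat u$ is normalized to be unitary from $\ell^2(\Lambda)$ to $L_2(Z)$. We extend $u\in\ell^2(\Lambda)$ to the smooth function on $\mathbb R^d$ with Fourier transform $\hat u1_Z$. Then

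$$J_m(u)=\int_Z|\xi|^{2m}|\hat u|^2d\xi .$$

A *symbol* is a constant plus a smooth function supported in $|\xi|\le3$. It is *null* if the constant is zero. Symbols may be vector or matrix valued. A family of symbols is *bounded* if the number of entries, and their derivatives of each order $\ge0$, are uniformly bounded. We write $a(D)$ for multiplication of $\hat u$ by $a$. For null symbols in a bounded family, $a(D)$ is convolution with a kernel bounded by $C\kappa$, where $\kappa(x)=(1+|x|)^{-d-2}$.

In Lemmas 1–4, $E\subset\Lambda$ is finite, and $\omega:\Lambda\to[0,1]$ equals 1 off $E$. Constants may depend on $d$ and on the bounded families involved, but never on $h$, $E$ or $\omega$.

Let $P$ be multiplication by $1_E$, and let $T_g=Pg(D)P$ on $\ell^2(E)$. For a real symbol $g$ with positive constant part, and a vector valued null symbol $a$, put

$$p=h^d\sum_{x\in E}(\kappa*\omega)(x),\qquad W_a(f)=h^d\sum_\Lambda\omega\,|a(D)f|^2,\qquad v(g)=\frac{|E|\,|\{g<0\}|}{(2\pi)^d}.$$

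Let $N(g,a)$ be the largest dimension of a subspace of $\ell^2(E)$ on which

$$\langle g(D)f,f\rangle+W_a(f)<0 .$$

We write $n_-$ for the number of negative eigenvalues of a Hermitian matrix.

Fix a real $\psi\in C_c^\infty(|\xi|<4)$ equal to 1 on $|\xi|\le3$, and set

$$K=P\,\psi(D)\,(\kappa*\omega)\,\psi(D)\,P\ \ge0 .$$

Since $a=a\psi$, the Cauchy–Schwarz inequality gives $|a(D)f|^2\le C\kappa*|\psi(D)f|^2$. Also $\kappa*\kappa\le C\kappa$. Hence, for $a$ and $g$ in bounded families,

$$W_a(f)\le C\langle Kf,f\rangle,\qquad \operatorname{Tr}K\le Cp,\qquad \|(I-P)g(D)P\|_{HS}^2\le Cp. \tag{2.1}$$

**Lemma 1.** Fix $\eta>0$, $C'\ge0$, and a smooth probability density $\varrho$ supported in $[-\eta,\eta]$. Let $\tau$ range over a bounded family of real symbols with constant part greater than $\eta$. Then

$$\Big|\int\big[n_-(T_\tau+C'K-t)-v(\tau-t)\big]\varrho(t)\,dt\Big|\le Cp .$$

**Proof.** Put $\Phi(x)=\int_x^\infty\varrho$. The integral equals

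$$\operatorname{Tr}\Phi(T_\tau+C'K)-\operatorname{Tr}P\Phi(\tau(D))P .$$

Adding $C'K$ raises each ordered eigenvalue, and the total increase is $C'\operatorname{Tr}K$. Since $\Phi$ is Lipschitz, we may drop $C'K$ at a cost $Cp$.

We now use an argument of Laptev and Safarov (1996). Let $f_i$ be an orthonormal eigenbasis of $T_\tau$, with eigenvalues $x_i$. Expand $\Phi$ about $x_i$. The linear term contributes nothing, so

$$|\langle\Phi(\tau(D))f_i,f_i\rangle-\Phi(x_i)|\le C\|(\tau(D)-x_i)f_i\|^2=C\|(I-P)\tau(D)f_i\|^2 .$$

Sum over $i$ and use (2.1). ∎

**Lemma 2.** Let $r=1$ or $2$. Let $g_i,g_i'$ be real symbols with positive constant parts, and let $U$ be a real matrix symbol such that

$$U^{\mathsf T}\operatorname{diag}(g_1,\dots,g_r)\,U=\operatorname{diag}(g_1',\dots,g_r').$$

For every null symbol $a$ there is a null symbol $a'$ such that

$$\sum_iN(g_i,a)\ge\sum_iN(g_i',a').$$

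If $a$, $U$ and the $g_i$ range over bounded families, so does $a'$. Its support lies in any ball containing the supports of their null parts.

**Proof.** Write $g,g'$ for the diagonal matrices. For $f\in\ell^2(E)^r$, put

$$e=(I-P)U(D)f,\qquad \tilde f=U(D)f-e\in\ell^2(E)^r.$$

Then

$$\langle g(D)\tilde f,\tilde f\rangle=\langle g'(D)f,f\rangle-2\operatorname{Re}\langle(I-P)(gU)(D)f,e\rangle+\langle g(D)e,e\rangle$$

and

$$W_a(\tilde f_i)\le4\sum_jW_{aU_{ij}}(f_j)+2\sup|a|^2\,\|e\|^2 .$$

If a symbol $b$ has null part $b_0$, then $\|(I-P)b(D)f_j\|^2\le W_{b_0}(f_j)$, because $f_j=0$ and $\omega=1$ off $E$. Thus all the error terms are bounded by multiples of forms $W$. Collect their symbols, with suitable constant factors, into one vector $a'$. We obtain

$$\sum_i\big[\langle g_i(D)\tilde f_i,\tilde f_i\rangle+W_a(\tilde f_i)\big]\le\sum_i\big[\langle g'_i(D)f_i,f_i\rangle+W_{a'}(f_i)\big].$$

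So $f\mapsto\tilde f$ maps any subspace on which the right side is negative injectively to one on which the left side is negative. ∎

**Lemma 3.** Let $G(\xi,t,s)$ be real and smooth for $|t|,|s|<2\eta$, and equal to 1 for $|\xi|\ge2$. Suppose that $\partial_tG<0$ wherever $G=0$. Then, for $|t|,|s|\le\eta$,

$$G=b^2(\tau-t),$$

where $b=b(\xi,t,s)>0$, and $\tau=\tau(\xi,s)$ has constant part greater than $\eta$. The functions $b$, $1/b$ and $\tau$ form bounded families of symbols.

**Proof.** As a function of $t\in(-2\eta,2\eta)$, $G$ has at most one zero. Let $\tau_0$ be this zero, or $2\eta\operatorname{sgn}G$ if there is none. The sets $\{\tau_0<t\}=\{G(\cdot,t,\cdot)<0\}$ and $\{\tau_0>t\}=\{G(\cdot,t,\cdot)>0\}$ are open, so $\tau_0$ is continuous. It is smooth where $|\tau_0|<2\eta$.

Compose $\tau_0$ with a smooth nondecreasing function that is the identity on $[-4\eta/3,4\eta/3]$ and locally constant outside $[-5\eta/3,5\eta/3]$. The result $\tau$ is smooth. For $|t|<4\eta/3$, the functions $G$ and $\tau-t$ have the same sign and the same simple zeros in $t$. Their quotient is therefore smooth and positive. Boundedness follows from compactness. ∎

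Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to 1 for $|\xi|\le3/2$ and to 0 for $|\xi|\ge2$. From now on,

$$g=(|\xi|^{2d}-1)\chi^2+1-\chi .$$

This symbol is negative inside the unit ball and positive outside it.

**Lemma 4.** Let $\mathcal B_0$ be a bounded family of null symbols supported in $|\xi|\le2$. Then

$$N(g,a)\ge c_d|E|-Cp,\qquad a\in\mathcal B_0 .$$

**Proof.** Lemma 1 controls only averages over a moving level. We shall set the unit sphere in motion one cap at a time, using the exact identity

$$N\big(G(\cdot-\zeta),a(\cdot-\zeta)\big)=N(G,a). \tag{2.2}$$

This holds because multiplication by $e^{i\zeta\cdot x}$ preserves $\ell^2(E)$ and absolute values.

Let $e_1,\dots,e_{2d}$ be the coordinate vectors and their negatives, and let $H_j=\{|\xi|<2,\ \xi\cdot e_j>0\}$. Choose nonnegative $\beta_j\in C_c^\infty(H_j)$ whose sum is positive on the unit sphere. Choose open sets

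$$\operatorname{supp}\beta_j\subset O_j'\Subset O_j\Subset H_j .$$

Take $\zeta_j\in C_c^\infty(H_j)$ with values in $[0,1]$ and equal to 1 on $O_j$. The vector field $Y_j=\zeta_je_j+(1-\zeta_j)\chi\xi$ equals $e_j$ on $O_j$, and it points strictly outward on the whole unit sphere. Put

$$g_j=g-s(\beta_1+\dots+\beta_j),\qquad g_0=g .$$

Fix $\eta<1/(4d)$ so small that the following hold for $|s|,|t|<2\eta$.

- Each function $g_i(\xi-tY_j(\xi))$ has negative $t$-derivative at its zeros.
- The function $g_{2d}$ has negative $s$-derivative at its zeros.
- If $\xi\notin O_j'$, then neither $\xi-te_j$ nor $\xi-tY_j(\xi)$ lies in $\operatorname{supp}\beta_j$.

Fix $j$ and $|s|,|t|\le\eta$, and consider

$$A_1=g_{j-1}(\xi-te_j),\qquad A_2=g_j(\xi-tY_j),$$
$$B_1=g_{j-1}(\xi-tY_j),\qquad B_2=g_j(\xi-te_j).$$

On $O_j$ we have $(A_1,A_2)=(B_1,B_2)$. Off $O_j'$ we have $(A_1,A_2)=(B_2,B_1)$. On $O_j\setminus O_j'$ all four functions agree. Let $U_0(\xi)$ be the plane rotation through a smooth angle that equals $0$ on $O_j'$ and $\pi/2$ off $O_j$. Then

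$$U_0^{\mathsf T}\operatorname{diag}(A_1,A_2)U_0=\operatorname{diag}(B_1,B_2).$$

By Lemma 3, $A_2=b^2(\tau-t)$ and $B_1=b'^2(\tau'-t)$, where $\tau,\tau'$ do not depend on $t$. Apply Lemma 2 with $U=\operatorname{diag}(1,b)\,U_0\operatorname{diag}(1/b',1)$, which takes $\operatorname{diag}(A_1,\tau-t)$ to $\operatorname{diag}(\tau'-t,B_2)$. Then use (2.1) and (2.2).

Given a bounded family $\mathcal B_{j-1}$, this produces a bounded family $\mathcal B_j$, independent of $s$ and $t$, such that

$$\min_{a\in\mathcal B_{j-1}}N(g_{j-1},a)+n_-(T_\tau-t)\ \ge\ \min_{a\in\mathcal B_j}N(g_j,a)+n_-(T_{\tau'}+CK-t).$$

The radius of the supports grows by at most $2\eta$ at each step, so it stays below 3. Since the pairs $(A_1,A_2)$ and $(B_1,B_2)$ agree pointwise up to order,

$$v(g_{j-1})+v(\tau-t)=v(g_j)+v(\tau'-t).$$

Subtract this equality, integrate against $\varrho(t)$, and apply Lemma 1 twice. With $\Delta_j(s)=\min_{\mathcal B_j}N(g_j,a)-v(g_j)$, we get $\Delta_{j-1}(s)\ge\Delta_j(s)-Cp$. Therefore

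$$\Delta_0\ge\Delta_{2d}(s)-Cp,\qquad |s|\le\eta .$$

Finally, Lemma 3 with $s$ as the moving parameter gives $g_{2d}=b^2(\tau-s)$, for a new $\tau$ independent of $s$. By Lemma 2 with $r=1$ and by (2.1),

$$\Delta_{2d}(s)\ge n_-(T_\tau+CK-s)-v(\tau-s).$$

Combine the last two inequalities and integrate against $\varrho(s)$. Lemma 1 gives $\Delta_0\ge-Cp$. Since $v(g)=c_d|E|$, the lemma follows. ∎

Now let $X\subset\Lambda$ be a finite design. We enlarge it, using constants $R_0\ge d$ and $\epsilon,\delta\in(0,1/2)$.

Let $R$ be the least multiple of $h$ with $R\ge R_0$, and divide $\Lambda$ into cubical blocks of side $R$. Call a block $Q$ *heavy* if $|X\cap Q|\ge\epsilon$, and *light* otherwise. Let $E$ be the union of the concentric cubes $3Q$ over the heavy blocks. Put

$$F=E\setminus X,\qquad S=X\setminus E,\qquad w=1_X+(1-\delta)1_F .$$

The points of $F$ are the fictitious design points.

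**Lemma 5.** The constants $R_0,\epsilon,\delta$ can be chosen, depending only on $d$, so that for all $h\le1/2$ and all finite $X$,

$$J_d(u)<\langle wu,u\rangle$$

on a subspace of $\ell^2(\Lambda)$ of dimension at least $c_d|X|$.

**Proof.** Take $\omega=\delta1_F+1_{\Lambda\setminus E}$, so that $1-w\le\omega$.

*Step 1: separating two kinds of trial function.* Let $\nabla_i$ be the forward difference quotient, with multiplier $\nabla_i(\xi)=(e^{ih\xi_i}-1)/h$. Consider $u=\chi(D)f+y$. Here $f\in\ell^2(E)$, and $y$ is finitely supported, with $y$ and all $\nabla^\alpha y$, $|\alpha|=d$, vanishing on $E$.

The null symbols

$$a_\alpha=\frac{d!}{\alpha!}\,\chi(\xi)\,\xi^{2\alpha}\big/\,\overline{\nabla^\alpha(\xi)},\qquad|\alpha|=d,$$

form a bounded family as $h$ varies. The cross term in $J_d(u)$ is $2\operatorname{Re}\sum_\alpha\langle a_\alpha(D)f,\nabla^\alpha y\rangle$. Since $|\xi_i|\le\frac\pi2|\nabla_i(\xi)|$ on $Z$,

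$$J_d(u)\le J_d(\chi(D)f)+\sum_\alpha W_{a_\alpha}(f)+C_1\sum_\alpha\|\nabla^\alpha y\|^2 .$$

Off $E$ we have $w=1_S$, so

$$\langle wu,u\rangle\ge\|\chi(D)f\|^2-3W_\chi(f)+\tfrac12\|y\|_S^2 .$$

With $a=(\sqrt3\,\chi,(a_\alpha))$, it follows that

$$J_d(u)-\langle wu,u\rangle\le\big[\langle g(D)f,f\rangle+W_a(f)\big]+\Big[C_1\sum_\alpha\|\nabla^\alpha y\|^2-\tfrac12\|y\|_S^2\Big]. \tag{2.3}$$

It suffices to find subspaces on which the two brackets are negative, with dimensions adding up to at least $c_d|X|$.

*Step 2: the first bracket.* Let $n_0$ be the number of light blocks in $E$. Then $|F|\ge n_0R^d/2$. The boundary of $E$ consists of faces of these blocks, so its area is at most $2dn_0R^{d-1}\le4d|F|/R$. Hence $|E\setminus(E+z)|\le4d|z||F|/R$, and

$$p\le C\delta|F|+h^d\sum_z\kappa(z)\,|E\setminus(E+z)|\le C(\delta+1/R)|F| .$$

Take $\delta$ small and $R_0$ large. By Lemma 4, the first bracket is negative on a subspace of dimension at least

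$$c_d|E|-\tfrac12c_d|F|=c_d|X\cap E|+\tfrac12c_d|F|\ge c_d|X\cap E|+n_0. \tag{2.4}$$

If $S$ is empty, we are done.

*Step 3: the second bracket.* We use disjoint bumps, in the manner of Korevaar (1993) and Grigor'yan, Netrusov and Yau (2004). Fix $\phi\in C_c^\infty(B(0,3))$ equal to 1 on $B(0,2)$. For $r\ge d$, the function $y=\phi((\cdot-x)/r)$ and its differences of order $d$ are supported in $B(x,4r)$. Moreover,

$$C_1\sum_\alpha\|\nabla^\alpha y\|^2\le C_2r^{-d},\qquad\|y\|_S^2\ge|S\cap B(x,r)| .$$

For $x$ in the cells of $S$, define $r(x)$ by

$$r(x)^d\,|S\cap B(x,r(x))|=4C_2 .$$

A ball of radius $R$ contains measure at most $3^d\epsilon$ of $S$. Once $R_0$ has been fixed, we choose $\epsilon<4C_2(6R_0)^{-d}$. Then $r(x)\ge R$.

Call $x$ *free* if $B(x,4r(x))$ misses $E$ and all balls already selected. Repeatedly select the ball $B(x_i,4r(x_i))$ of a free point for which $r(x_i)$ is at most twice the infimum of $r$ over the free points. The process stops after finitely many steps, say $n_1$. The second bracket in (2.3) is negative on the span of the corresponding $n_1$ bumps.

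To bound $n_1$ from below, let $r_*>0$ and let $H$ be any set of diameter at most $16\sqrt d\,r_*$. We claim that

$$\big|\{x\in S:\ r(x)\ge r_*,\ B(x,4r(x))\cap H\ne\emptyset\}\big|\le C_3r_*^{-d}. \tag{2.5}$$

The points of this set with $2^ir_*\le r(x)<2^{i+1}r_*$ can be covered by a bounded number of cubes of diameter less than $2^ir_*$. A cube containing such a point $x$ lies in $B(x,r(x))$. It therefore contains measure at most $4C_2(2^ir_*)^{-d}$ of $S$. Summing over $i\ge0$ proves (2.5), with $C_3$ depending only on $d$.

For each $x\in S$, one of two things happens. The ball $B(x,4r(x))$ may meet $E$, and then it meets the closure of one of the $n_0$ light blocks. Otherwise $x$ ceases to be free at some step $i$, and then $r(x)\ge r(x_i)/2$. Thus (2.5) gives

$$|S|\le C_3(R/2)^{-d}(n_0+n_1).$$

For $R_0$ large, $n_0+n_1\ge c_d|S|$. Adding $n_1$ to (2.4) finishes the proof. ∎

The constants $R_0,\epsilon,\delta$ are now fixed. The next lemma is of Logvinenko–Sereda type; compare Kovrijkine (2001). We use the following inequality of Brudnyi and Ganzburg (1973). If $\pi$ is a polynomial of degree at most $L$, $Q\subset\mathbb R^d$ is a convex body, and $H\subset Q$ has positive measure, then

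$$\sup_Q|\pi|\le(4d|Q|/|H|)^L\sup_H|\pi|. \tag{2.6}$$

**Lemma 6.** There are an integer $L\ge d$ and constants $C_4$ and $h_0\in(0,1/2]$, depending only on $d$, such that for $h\le h_0$ and all $u\in\ell^2(\Lambda)$,

$$\|u\|_F^2\le C_4\|u\|_X^2+\tfrac\delta4J_L(u).$$

**Proof.** Let $Q$ be heavy. Average the Taylor polynomial of $u$ of degree $L-1$ over all centers in $3Q$, and call the result $\pi$. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$\sup_{3Q}|u-\pi|\le\theta:=\frac{2(3R\sqrt d)^L}{L!}\,\|D^Lu\|_{L_2(3Q)} .$$

Here we used $|3Q|\ge1$ and $L\int_0^1s^{L-1-d/2}ds\le2$.

Let $H$ consist of the points of $X\cap Q$ at which $|u|^2\le(2/\epsilon)\|u\|_{X\cap Q}^2$. Then $|H|\ge\epsilon/2$. On the cells of $H$,

$$|\pi|\le\sqrt{2/\epsilon}\,\|u\|_{X\cap Q}+\theta+C_Lh\sup_{3Q}|\pi| .$$

Put $A=8d(6R_0)^d/\epsilon$, and suppose that $C_LhA^L\le1/2$. By (2.6),

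$$\sup_{3Q}|u|\le2A^L\sqrt{2/\epsilon}\,\|u\|_{X\cap Q}+3A^L\theta .$$

Square this, multiply by $(3R)^d$, and sum over the heavy blocks. The cubes $3Q$ cover $F$ and overlap at most $3^d$ times. Because of the factor $1/L!$, the resulting coefficient of $J_L(u)$ is at most $\delta/4$ when $L$ is large. Fix such an $L$, and then fix $h_0$. ∎

**Lemma 7.** There is $m_0(d)$ such that, for $m\ge m_0$, $h\le h_0$ and every finite $X\subset\Lambda$,

$$J_m(u)<\|u\|_X^2$$

on a subspace of $\ell^2(\Lambda)$ of dimension at least $c_d|X|$.

**Proof.** As in the Birman–Schwinger principle, we pass to the dual forms

$$G_m(f)=\int_Z|\xi|^{-2m}|\hat f|^2d\xi\in[0,\infty].$$

Let $u\ne0$ lie in the finite dimensional subspace constructed in Lemma 5. Put $f=wu$ and $\varphi=1_Ff$. Since $\langle f,u\rangle^2\le G_d(f)J_d(u)$,

$$G_d(f)>\langle wu,u\rangle\ge\|f\|^2+\delta\|\varphi\|^2. \tag{2.7}$$

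We now move $\varphi$ onto $X$. By Lemma 6, the functional $y\mapsto\langle y,\varphi\rangle$ has norm at most $\|\varphi\|$ on the space of pairs

$$\big(\sqrt{C_4}\,1_Xy,\ \sqrt{\delta/4}\,|\xi|^L\hat y\big)\in\ell^2(X)\oplus L_2(Z).$$

Its Riesz representation gives a decomposition $\varphi=f_1-e$, linear in $\varphi$, with

$$f_1\in\ell^2(X),\qquad\|f_1\|^2\le C_4\|\varphi\|^2,\qquad G_L(e)\le\tfrac\delta4\|\varphi\|^2 .$$

Thus $f^*=f+e$ is supported in $X$, and $\|e\|\le(1+\sqrt{C_4})\|\varphi\|$.

We claim that for every integer $q\ge2$, every $s>0$ and all complex $\alpha,\beta$,

$$\frac{s^q-1}q\,|\alpha+\beta|^2\ge(s-1)|\alpha|^2-c(s)|\beta|^2,\qquad c(s)=\begin{cases}2/(q-1),&s\le1,\\ 2s,&s>1.\end{cases} \tag{2.8}$$

This is clear at $s=1$. Otherwise, put $y_q=(s^q-1)/q$ and $y_1=s-1$. Then $y_q>y_1$ and $y_qy_1>0$. Taking the determinant of the quadratic form reduces (2.8) to

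$$\frac1{c(s)}\le\frac1{y_1}-\frac1{y_q}=\frac{\sum_{i=0}^{q-1}(q-1-i)s^i}{\sum_{i=0}^{q-1}s^i}.$$

For $s<1$ the weights $s^i$ decrease, so the quotient is at least $(q-1)/2$. For $s>1$, put $\Sigma=\sum_{i\le q-2}s^i$. The numerator is at least $\Sigma$, and the denominator is $1+s\Sigma\le2s\Sigma$. This proves (2.8).

Apply (2.8) with $s=|\xi|^{-2d}$, $\alpha=\hat f$ and $\beta=\hat e$, and integrate. When $s>1$ we have $s\le|\xi|^{-2L}$. Using (2.7), we get

$$\begin{aligned}\frac{G_{qd}(f^*)-\|f^*\|^2}q&\ge G_d(f)-\|f\|^2-\frac{2\|e\|^2}{q-1}-2G_L(e)\\&>\Big(\frac\delta2-\frac{2(1+\sqrt{C_4})^2}{q-1}\Big)\|\varphi\|^2 .\end{aligned}$$

Infinite values cause no difficulty, because all negative parts are integrable. Choose $q$ so that the last coefficient is nonnegative, and set $m_0=qd$. Then $G_{m_0}(f^*)>\|f^*\|^2$. In particular, the linear map $u\mapsto f^*$ is injective. By Jensen's inequality, $G_m(f^*)>\|f^*\|^2$ for every $m\ge m_0$.

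It remains to return to $J_m$. By monotone convergence and compactness of the unit sphere, there is $\eta'>0$ such that

$$\Gamma:=\int_Z\frac{|\widehat{f^*}|^2}{|\xi|^{2m}+\eta'}\,d\xi>\|f^*\|^2$$

for all these nonzero $f^*$. Define $u^*$ by $\widehat{u^*}=\widehat{f^*}/(|\xi|^{2m}+\eta')$. Then $J_m(u^*)\le\Gamma=\langle f^*,u^*\rangle$, and

$$\Gamma^2\le\|f^*\|^2\|u^*\|_X^2<\Gamma\|u^*\|_X^2 .$$

The functions $u^*$ form the required subspace. ∎

**Theorem 1.** Let $m\ge m_0(d)$ and $\gamma=c_dh_0^d$. Let the design consist of any $n$ distinct points of a cubic lattice whose cells have volume $V/n$. Then

$$\rho_{j+1}(\mu_n)\le j^{2m/d}/k(V),\qquad1\le j<\gamma n .$$

In particular, if the design is unisolvent, then

$$b_{\nu n}/n\ge k(V)\,(\nu+M-1)^{-2m/d},\qquad\nu\ge1,\quad\nu+M\le\gamma n .$$

**Proof.** Take $r$ slightly larger than $(j/c_dV)^{1/d}$, and dilate the design by $r$. Its spacing becomes $h=r(V/n)^{1/d}$, and $h\le h_0$ because $j<\gamma n$. After a rigid motion, Lemma 7 gives a subspace of dimension at least $c_dVr^d>j$. For $u$ in this subspace, $\tilde u(t)=u(rt)$ satisfies

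$$J_m(\tilde u)=r^{2m-d}J_m(u)<r^{2m}V\int|\tilde u|^2d\mu_n .$$

Hence $\rho_{j+1}(\mu_n)\le r^{2m}V$. Let $r$ decrease to $(j/c_dV)^{1/d}$, and use (1.4). ∎

**Lemma 8.** Let probability measures $\mu_i$ on a fixed closed ball converge weakly to an absolutely continuous measure $\mu$. Then $\rho_j(\mu_i)\to\rho_j(\mu)$ for each $j$ and each $m>d/2$.

**Proof.** Write $q(u)=\int|u|^2d\mu$ and $q_i(u)=\int|u|^2d\mu_i$. The form $q$ is positive definite on polynomials. By the Poincaré and Sobolev inequalities, the set $\{J_m+q\le1\}$ is therefore bounded and equicontinuous on the ball. It follows that

$$|q_i-q|\le\epsilon_i(J_m+q),\qquad\epsilon_i\to0 .$$

Where $J_m<\rho q$, this gives $q_i\ge(1-\epsilon_i(1+\rho))q$. Where $J_m<\rho q_i$, it gives $(1+\epsilon_i)q\ge(1-\epsilon_i\rho)q_i$. Now use (1.3). ∎

**Theorem 2.** Let $m\ge m_0(d)$. Let $\mu$ be a probability measure with bounded support and with density at most $1/V$. Then (1.5) holds for every $j\ge1$. This includes the uniform distribution on any bounded measurable set of volume $V>0$. It has the following consequences.

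a) Suppose that unisolvent designs in a fixed bounded set satisfy $\mu_n\to\mu$ weakly. Then, for every $\nu\ge1$ and every $\lambda>0$,

$$\lim_{n\to\infty}\frac{b_{\nu n}}n\ge\frac{k(V)}{(\nu+M-1)^{2m/d}},$$

$$\liminf_{n\to\infty}\operatorname{Tr}A^2(\lambda)\ge\Big(\frac{k(V)}\lambda\Big)^{d/2m}\int_0^\infty\frac{dx}{(1+x^{2m/d})^2}.$$

b) Let $\Omega$ be any nonempty bounded open set. Let $\rho_j^N$ be the min-max values of $\int_\Omega|D^mu|^2/\int_\Omega|u|^2$ on $H^m(\Omega)$. Then

$$\rho^N_{j+1}\le\big(j/c_d|\Omega|\big)^{2m/d},\qquad j\ge1 .$$

**Proof.** Divide $\mathbb R^d$ into half-open cubes $Q$ of side $1/i$. Each contains $i^d$ points of $i^{-2}\mathbb Z^d$. Keep $\lfloor i^{2d}V\mu(Q)\rfloor$ of them, which the density bound permits. The empirical measures of these designs converge weakly to $\mu$, and the total volume of their cells tends to $V$. Theorem 1 and Lemma 8 give (1.5).

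The first assertion of a) follows from Lemma 8 and (1.4). By (1.2) and Fatou's lemma, the lower limit of the trace is at least

$$\sum_{j\ge0}\big(1+\lambda j^{2m/d}/k(V)\big)^{-2}.$$

This sum dominates the corresponding integral.

For b), take $\mu$ uniform on $\Omega$ and restrict the subspaces in (1.3) to $\Omega$. Restriction is injective on them and does not increase the energy. ∎

Remark: For uniform $\mu$, the trace bound in a) is the integral approximation used by Wahba (1979). For these orders it never overstates the limiting variance, whatever the region and the value of $\lambda$.

**Lemma 9.** Let $\mu$ be Lebesgue measure on the unit ball, and let $m>d/2$. Then

$$\rho_{M+1}(\mu)\ge4^mD,\qquad D=\frac{m\,\Gamma(m)^2\,\Gamma(2m-1+d/2)}{\Gamma(2m-1)\,\Gamma(d/2)} .$$

If $d=3$ and $m=2$, then $\rho_{M+1}(\mu)>3.9^4$.

**Proof.** In this proof, Fourier transforms and $G_m$ are taken over $\mathbb R^d$. An $(M+1)$-dimensional subspace in (1.3) contains a function $u$ whose restriction $f$ to the ball is nonzero and orthogonal to the polynomials of degree less than $m$. Extend $f$ by zero. Since $C_c^\infty$ is dense in $\mathcal X$ modulo these polynomials,

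$$\|f\|^4=|\langle f,u\rangle|^2\le G_m(f)J_m(u).$$

It suffices to bound $\|f\|^2/G_m(f)$ from below.

Expand $\hat f$ in spherical harmonics. Each radial coefficient is an even or odd entire function of exponential type at most 1, vanishing to order $m$ at zero. It thus has the form $r^{m+i}H(r)$, with $i\in\{0,1\}$ and $H$ even, entire and of type at most 1. Put

$$I_l=\int_0^\infty|H(r)|^2r^{d-1+2l}dr .$$

The coefficient contributes $I_{m+i}$ to $\|f\|^2$ and $I_i$ to $G_m(f)$. By log-convexity, $I_{m+1}/I_1\ge I_m/I_0$. So we need only bound $I_m/I_0$.

By the Paley–Wiener theorem, $H(|\xi|)=\int e^{-ix\cdot\xi}\phi(|x|^2)dx$ on $\mathbb R^{d+2m}$, with $\phi$ supported in $[0,1]$. Integrate out $2m$ variables. On $\mathbb R^d$, the function $H(|\xi|)$ is then the transform of $y(|x|^2)$, where

$$y(s)=\frac{\pi^m}{\Gamma(m)}\int_s^1\phi(t)(t-s)^{m-1}dt .$$

Parseval's identity gives

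$$I_0=\tfrac12(2\pi)^d\int_0^1|y|^2s^{d/2-1}ds,\qquad I_m=\tfrac12(2\pi)^{d+2m}\int_0^1|\phi|^2t^{d/2+m-1}dt .$$

By the Cauchy–Schwarz inequality,

$$\frac{I_0}{I_m}\le\frac1{4^m\Gamma(m)^2}\iint_{0<s<t<1}(t-s)^{2m-2}s^{d/2-1}t^{1-d/2-m}\,ds\,dt=\frac1{4^mD}.$$

If $d=3$ and $m=2$, put $z(r)=r\,y(r^2)$. Then

$$\frac{I_2}{I_0}=\frac{\int_0^1|z''|^2}{\int_0^1|z|^2},\qquad z(0)=z(1)=z'(1)=0 .$$

The minimum of this quotient is the first eigenvalue $x^4$ of a hinged and clamped beam. Here $x=3.926\ldots$ is the first positive root of $\tan x=\tanh x$. ∎

**Theorem 3.** Let $m=\lfloor d/2\rfloor+1$. If $d=3$, or if $d$ is sufficiently large, then (1.5) fails at $j=M$ for the uniform distribution on a ball.

**Proof.** Let $\rho$ be the eigenvalue in Lemma 9. The product of $c_d$ and the volume of the unit ball is $2^{-d}\Gamma(d/2+1)^{-2}$. So (1.5) would require

$$2^{-d}\,\Gamma(d/2+1)^{-2}\,\rho^{d/2m}\le M. \tag{2.9}$$

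For $d=3$ the left side exceeds $2(3.9)^3/(9\pi)>4.19$, whereas $M=4$.

For large $d$, put $y=d/2$, $\theta=m-y\in\{1/2,1\}$, and

$$\beta=\frac{\Gamma(3y+1)}{\Gamma(2y+1)\Gamma(y+1)}.$$

Stirling's formula gives

$$D\sim\Gamma(y+1)^2\,\beta\,y^{2\theta}(3/2)^{2\theta-2},\qquad D^{1/m}\sim\frac{27y^2}{4e^2},\qquad M\sim3^{\theta-1}\beta .$$

By Lemma 9, the ratio of the left side of (2.9) to $M$ is at least

$$\frac{D^{1-\theta/m}}{M\,\Gamma(y+1)^2}\ \sim\ \frac43\Big(\frac{e^2}9\Big)^\theta\ \ge\ \frac{4e^2}{27}>1 .\qquad∎$$

Remark: By Lemma 8, Theorem 1 also fails for these orders, whatever the choice of $\gamma>0$. The value of $m_0(d)$ produced by Lemmas 5–7 is very large, and we have not determined the least order for which (1.5) holds. In particular, our results do not decide the classical case $d=m=2$.
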